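# Polynomial-Time Inclusive Variational Inference from a Cold Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian score climbing (MSC) minimizes the inclusive Kullback-Leibler (KL) divergence using Markov chains that propose from the current approximation. These chains can take time exponential in the divergence to mix, and existing analyses rely on their mixing. We prove that MSC with independent Metropolis-Hastings chains nevertheless converges in polynomial time. Suppose the target is within any fixed factor of an unknown Gaussian. Then a three-stage run of natural-gradient MSC finds the best Gaussian approximation to accuracy $\varepsilon$, and samples the target, at a cost polynomial in the dimension, $1/\varepsilon$ and the initial inclusive KL divergence. We also obtain polynomial bounds for large-sample log-concave posteriors. The importance weights may be unbounded, and one chain suffices. The key observation is that rejections decrease an *exclusive* KL divergence, whatever the state of the chains.

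## 1 Introduction

Variational inference (VI) replaces a posterior $p$ on $\mathbb R^d$, known up to a constant, by a tractable distribution $q$. Inclusive VI chooses $q$ to minimize

$$D_{\rm KL}(p\,\|\,q)=\mathbb E_p\log(p/q).$$

The gradient is an expectation under $p$. Markovian score climbing (MSC; Naesseth et al., 2020; Ou & Song, 2020) estimates it with Markov chains that propose from $q$ itself.

Our starting point is Anonymous (n.d.), which runs MSC with parallel independent Metropolis-Hastings (IMH) chains. That paper argues that acceptance rates are exponentially small in the inclusive KL divergence. Yet its experiments converge quickly, and it suggests that the rejections are helpful.

This leaves the main complexity question open. Importance sampling from $q$ typically needs about $\exp D_{\rm KL}(p\|q)$ draws (Chatterjee & Diaconis, 2018). The non-asymptotic theory of MSC (Kim et al., 2022) assumes a bound on $p/q$ over the whole variational family. That bound is at least $\exp D_{\rm KL}(p\|q_0)$ for the initial approximation $q_0$, and it is infinite for the Gaussian family. Must MSC pay an exponential price for a poor initialization? We show that it need not when the target is approximately Gaussian, globally or locally.

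**Contribution Summary** **(i)** Two IMH transitions give a descent direction from every state (**Section 3.1**). **(ii)** MSC with persistent chains leaves a cold start in time linear in the initial gap, up to logarithms, and then reaches the inclusive minimizer in polynomial time (**Sections 3.2 and 3.3**). **(iii)** For bounded perturbations of Gaussians, a warm-up stage makes the total cost polynomial in the initial inclusive KL divergence (**Section 3.4**).

## 2 Background and Motivation

### 2.1 Score Climbing with the Gaussian Family

Let $v(z)=(1,z)\in\mathbb R^{d+1}$. We parameterize $q=\mathcal N(m,\Sigma)$ by its moment matrix $\lambda=\mathbb E_q[vv^\top]$, and write

$$r_q(z)=v(z)^\top\lambda^{-1}v(z)=1+|\Sigma^{-1/2}(z-m)|^2 .$$

The score in the natural parameters is $vv^\top-\lambda$. Natural-gradient MSC with parallel IMH chains therefore takes the following form.

> **Algorithm 1.** Input: $q_0$, number of chains $N$, stepsize $\gamma$, number of iterations $T$.
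>
> Draw $z_0^{(1)},\dots,z_0^{(N)}\sim q_0$. For $t=1,\dots,T$:
>
> 1. Put $w=p/q_{t-1}$. For each $i$, draw $Y\sim q_{t-1}$ and $U\sim{\rm Uniform}(0,1)$. Set $z_t^{(i)}=Y$ if $U\le w(Y)/w(z_{t-1}^{(i)})$, and $z_t^{(i)}=z_{t-1}^{(i)}$ otherwise.
> 2. Set $\lambda_t=(1-\gamma)\lambda_{t-1}+\frac\gamma N\sum_i v(z_t^{(i)})v(z_t^{(i)})^\top$.

The inclusive minimizer $q^*$ has moment matrix $\lambda^*=\mathbb E_p[vv^\top]$, and

$$D_{\rm KL}(p\|q)=D_{\rm KL}(p\|q^*)+D_{\rm KL}(q^*\|q).\tag{1}$$

### 2.2 The Targets

**Assumption.** We have $p\propto e^{-f+h}$, where $h$ is measurable with $\sup h-\inf h\le B$. The Hessian of $f$ satisfies $\nabla^2f\succeq\mu I\succ0$ and is $L$-Lipschitz in operator norm.

When $L=0$, the target is an arbitrary bounded perturbation of a Gaussian. It may be discontinuous, multimodal and arbitrarily ill-conditioned. Even $p/q^*$ may be unbounded. In this case we analyze Algorithm 1 as written.

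**A Covariance Cap for $L>0$** When $L>0$, we fix $s^2\ge1/\mu$ and start with $\Sigma_0\preceq s^2I$. Every $k$ iterations we check whether an eigenvalue of $\Sigma_t$ exceeds $s^2$. If so, we lower all such eigenvalues to $s^2$ and redraw the chains from the resulting Gaussian. When $L=0$, we set $s=\infty$ and $Ls^3=0$.

**Two Measures of Difficulty** The analysis uses a parameter $R$, of order $d+N$ up to logarithms. We define

$$b=B+Ls^3R^{3/2},\qquad \Delta(q)=f(m)-\min f+\tfrac12\big(\operatorname{tr}H\Sigma-d-\log\det H\Sigma\big),$$

where $H=\nabla^2f(m)$. The number $b$ measures how far $\log p$ is from quadratic on the bulk of a proposal. The gap $\Delta(q_0)$ measures the quality of the initialization. When $L=0$, $\Delta(q)$ is the exclusive divergence $D_{\rm KL}(q\|g)$ to the Gaussian $g\propto e^{-f}$.

## 3 Inclusive Variational Inference in Polynomial Time

### 3.1 Rejections Give a Descent Direction

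Let $G(x)=x(1-e^{-x})$ for $x\ge0$, and $G(x)=0$ otherwise. This function is nondecreasing and 2-Lipschitz.

**Proposition 1.** *Let $p,q$ be any densities with $\log(p/q)\in L^1(q)$, and put $u=\log(p/q)-\mathbb E_q\log(p/q)$. From every initial state, the IMH chain satisfies, for $j\ge2$,*

$$\mathbb E\,u(z_j)\ge\mathbb E\,G\big(u(Y')-u(Y)\big),\qquad Y,Y'\sim q\text{ independent}.$$

*Proof.* Let $Y_j$ be the $j$th proposal and $x=u(z_{j-1})-u(Y_j)$. Then $u(z_j)=u(Y_j)+x\mathbf 1\{\text{reject}\}$, and rejection has probability $(1-e^{-x})_+$. Hence $u(z_j)\ge u(Y_j)$ and $\mathbb Eu(z_j)=\mathbb EG(x)$. Now use $u(z_{j-1})\ge u(Y_{j-1})$. ∎

To see why this matters, note that

$$D_{\rm KL}(q'\|p)-D_{\rm KL}(q\|p)=-\mathbb E_{q'}u+D_{\rm KL}(q'\|q).\tag{2}$$

If $p$ and $q$ are Gaussian, then $u$ is quadratic. A score-climbing step from $q$ to $q'$ then has $\mathbb E_{q'}u=\frac\gamma N\sum_iu(z^{(i)})$, and the last term of (2) is of second order in $\gamma$. So the exclusive divergence decreases to first order, with no appeal to mixing. A chain is stuck only at a point of large weight, and moving $q$ toward such a point is progress.

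### 3.2 Convergence from a Cold Start

**Theorem 1.** *For every $\bar b$ there are constants $k$ and $C_0$ with the following property. Let $\varepsilon,\delta\in(0,1)$, let $T$ be a multiple of $k$, and suppose that*

$$b\le\bar b,\qquad R\ge C_0\Big(d+N+\log\frac T{\varepsilon\delta}\Big),\qquad \gamma\le\frac{\varepsilon}{C_0R^2\log(2T/\delta)}.\tag{3}$$

*If $\gamma T\ge C_0\big(\Delta(q_0)+\log(2/\varepsilon)\big)/\delta$, then with probability at least $1-\delta$,*

$$\Delta(q_T)+D_{\rm KL}(p\|q_T)\le C_0(b+\varepsilon).$$

*Proof.* See Appendix A.3.

Apply the theorem once with $\varepsilon=1/2$ and once with the desired $\varepsilon$. For fixed $\bar b$ and $\delta$, the number of iterations is

$$\widetilde O\Big((d+N)^2\big(\Delta(q_0)+1/\varepsilon\big)\Big).$$

For a Gaussian target and one chain, the term $d^2/\varepsilon$ is the order of the sample size that maximum likelihood needs with *exact independent* draws from $p$. The cold start adds only a burn-in.

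**Collapse of the Proposal** When $b$ is large, the perturbation can outweigh the gain in Proposition 1. This occurs when $q$ is too narrow in a few directions. Lemma 5 shows that a number of transitions depending only on $\bar b$ restores the drift, however narrow $q$ is.

### 3.3 Reaching the Inclusive Minimizer

A further run with a smaller stepsize removes the term $b$.

**Theorem 2.** *For every $\bar b$ and $A$ there is a constant $C_0'$ with the following property, where $k$ is as in Theorem 1. Let $\varepsilon\in(0,1)$, and let $T$ be the first multiple of $k$ above $\gamma^{-1}\log\gamma^{-1}$. Suppose that*

$$b\le\bar b,\quad\Delta(q_0)\le A,\quad s^2\ge C_0'/\mu,\quad R\ge C_0'(d+N+\log T),\quad\gamma\le(\varepsilon/R)^{C_0'}.$$

*Then $D_{\rm KL}(p\|q_T)\le D_{\rm KL}(p\|q^*)+\varepsilon$ with probability at least $1-\varepsilon$. The law of each $z_T^{(i)}$ is within $\varepsilon$ of $p$ in total variation.*

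*Proof.* See Appendix A.4.

### 3.4 Polynomial Dependence on the Inclusive Divergence

The gap $\Delta(q_0)$ can be exponentially larger than $D_{\rm KL}(p\|q_0)$. To handle this case we use a warm-up that Ou & Song (2020) adopted empirically. In the *refreshed* version of Algorithm 1, each chain is redrawn from $q_{t-1}$ before every transition.

**Theorem 3.** *Let $L=0$ and $\delta\in(0,1)$. Let $K\ge C\big(d+D_{\rm KL}(p\|q_0)\big)/\delta$ be an integer, where $C$ is a sufficiently large constant depending only on $B$. For every $N$, the refreshed algorithm with $\gamma=K^{-4}$ and $T=K^6$ satisfies $\Delta(q_T)\le K^{13}$ with probability at least $1-\delta$.*

*Proof.* See Appendix A.5.

**Corollary 1.** *Let $p\propto ge^h$, where $g$ is any Gaussian and $\sup h-\inf h\le B$. Let $q_0$ be any Gaussian and $\varepsilon\in(0,1)$. One refreshed run followed by two ordinary runs of Algorithm 1 achieves both conclusions of Theorem 2 with at most*

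$$\Big(\frac{d+N+D_{\rm KL}(p\|q_0)}{\varepsilon}\Big)^{C(B)}$$

*evaluations of the unnormalized target.*

*Proof.* Apply Theorem 3 with $\delta=\varepsilon/3$. Apply Theorem 1 to its output, with accuracy $1/2$ and the same $\delta$. Finish with Theorem 2 at accuracy $\varepsilon/3$. ∎

## 4 Application to Large-Sample Posteriors

The curvature bound is only needed where the mean travels.

**Proposition 2.** *Let $f$ be convex, with a minimizer and an $L$-Lipschitz Hessian. Theorems 1 and 2 remain true if the global curvature bound is replaced by $\nabla^2f\succeq2\mu I$ on*

$$\mathcal S=\{f\le\min f+\Gamma\},\qquad\Gamma=C(1+\Delta(q_0))/\delta .$$

*Here $C$ is sufficiently large in terms of $\bar b$. For Theorem 2 it also depends on $A$, and we take $\delta=1$.*

*Proof.* See Appendix A.6.

**Logistic Regression** Consider well-specified logistic regression in fixed dimension, with a fixed Gaussian prior and $n$ i.i.d. observations. Let the covariates be bounded, with a nonsingular second moment. Then $L=O(n)$, and almost surely $f/n$ converges locally uniformly to a coercive convex function.

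Take $s=n^{-2/5}$ and $q_0=\mathcal N(m_0,s^2I)$ for any fixed $m_0$, so that $\Delta(q_0)=O(n)$. For fixed $\delta$, the set $\mathcal S$ eventually lies in a fixed compact set. Hence $\mu\asymp n$ and $b=\widetilde O(n^{-1/5})$.

MSC therefore reaches any fixed accuracy in $\widetilde O(n)$ iterations. Unless $m_0$ is the true parameter, the importance sampling cost $\exp D_{\rm KL}(p\|q_0)$ at this initialization is $\exp\Theta(n^{4/5})$.

## 5 Related Works

**Inclusive VI** Naesseth et al. (2020) and Ou & Song (2020) give asymptotic guarantees. Kim et al. (2022) give rates under bounded weights and bounded scores. Geffner & Domke (2021) observe empirically that biased estimators favor the exclusive minimizer in high dimension. Our analysis uses this tendency to reach a region where the chains mix.

**Adaptive IMH** Algorithm 1 is also an adaptive sampler of the kind studied by Andrieu & Moulines (2006). Holden et al. (2009) and Brofos et al. (2022) study ergodicity, and Brown & Rosenthal (2024) study subgeometric rates. We know of no earlier bound for MSC or adaptive IMH that is polynomial in both the dimension and the initial divergence.

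**IMH with a Fixed Proposal** The ordering of IMH states by weight is classical (Smith & Tierney, 1996; Corcoran & Tweedie, 2002). Deligiannidis et al. (2024) prove polynomial mixing under unbounded weights. Kurennoy et al. (2026) use a priority representation of IMH, and bound the improvement in exclusive KL of a chain started from $q$. Lemma 4 is a version of that representation, and we do not claim it as new.

**Natural Gradients** Identity (2) is the three-point identity of mirror descent, which is standard for natural-gradient VI (see Guilmeau et al., 2026). Far from the target, the refreshed algorithm resembles a rank-based evolution strategy (Ollivier et al., 2017).

## 6 Conclusions

MSC can converge in polynomial time even when its initial chain mixes exponentially slowly. Rejections carry the approximation to the target, and mixing is only needed afterwards.

The results have limits. Our constants are doubly exponential in $\bar b$, and the exponents in Theorems 2 and 3 are not optimized. Theorem 3 requires quadratic $f$. We treat natural-gradient steps rather than Adam, and we make no claim for targets that are far from every Gaussian.

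## A Proofs

Positive constants $c,C$ depend only on $\bar b$, and on $A$ where it appears. In Appendix A.5 they depend only on $B$. The constants in the theorem statements are chosen last, so $R/d$ may be assumed as large as needed.

We use two published facts about a polynomial $X$ of degree at most two in a Gaussian vector:

- Hypercontractivity: $\|X\|_4\le3\|X\|_2$ (Janson, 1997).
- Anticoncentration: $\mathbb P(|X|\le x)\le C(x/\|X\|_2)^{1/2}$, with $C$ absolute (Carbery & Wright, 2001).

### A.1 Gaussian Estimates

For Gaussians $q$ and $g$, write

$$D=D_{\rm KL}(q\|g),\qquad u=\log(g/q)+D,\qquad\sigma^2=\mathbb E_qu^2 .$$

Note that $\mathbb E_qu=0$.

**Lemma 1.**

(a) *The eigenvalues of $\Sigma_g^{-1}\Sigma_q$ lie in $[e^{-2D-1},4D+2]$, and $D_{\rm KL}(g\|q)\le De^{2D+1}$.*

(b) *$\min(1/8,D)\le\sigma^2\le4D(1+2D)$.*

(c) *$|u(z)|\le\sigma\max(r_q(z),\sqrt d)$.*

(d) *$\log\mathbb E_qe^{tu}\le t^2\sigma^2$ when $|t|\sigma\le1/3$.*

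(e) *$\mathbb P(u(Y')-u(Y)\ge\sigma)\ge1/648$ for independent $Y,Y'\sim q$.*

*Proof.* Take coordinates in which $g=\mathcal N(0,I)$ and $q=\mathcal N(m,\operatorname{diag}\nu)$. With $\xi=\Sigma_q^{-1/2}(z-m)$,

$$u=-\sum_j\Big(\sqrt{\nu_j}\,m_j\xi_j+\tfrac12(\nu_j-1)(\xi_j^2-1)\Big),\qquad\sigma^2=\sum_j\Big(\nu_jm_j^2+\tfrac12(\nu_j-1)^2\Big),$$

$$2D=\sum_j\Big(m_j^2+\int_1^{\nu_j}\frac{x-1}x\,dx\Big),\qquad2D_{\rm KL}(g\|q)=\sum_j\Big(\frac{m_j^2}{\nu_j}+\int_1^{\nu_j}\frac{x-1}{x^2}\,dx\Big).$$

The eigenvalue bounds follow from $\nu_j-1-\log\nu_j\le2D$. Termwise comparison gives the rest of (a) and the upper bound in (b). If $\sigma^2\le1/8$, then every $\nu_j\ge1/2$, and termwise comparison gives $D\le\sigma^2$.

Cauchy-Schwarz gives $u^2\le\sigma^2\big(|\xi|^2+\frac12\|\xi\xi^\top-I\|_F^2\big)=\sigma^2(|\xi|^4+d)/2$, which proves (c).

For (d), put $x_j=t(\nu_j-1)$, so that $|x_j|\le1/2$. The $j$th coordinate contributes

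$$\frac{t^2\nu_jm_j^2}{2(1+x_j)}+\frac{x_j-\log(1+x_j)}2\le t^2\nu_jm_j^2+\frac{x_j^2}2 .$$

For (e), the variable $X=u(Y')-u(Y)$ is symmetric with $\mathbb EX^2=2\sigma^2$. Hypercontractivity and the Paley-Zygmund inequality give $\mathbb P(X^2\ge\sigma^2)\ge1/324$. ∎

Given $q=\mathcal N(m,\Sigma)$, we from now on take $g$ to be the local Gaussian

$$g(z)\propto\exp\Big(-\nabla f(m)\cdot(z-m)-\tfrac12(z-m)^\top H(z-m)\Big).$$

Suppose $\Sigma\preceq s^2I$. On $\mathcal E=\{r_q\le2R\}$, the Taylor error of $f$ is at most $L(2Rs^2)^{3/2}/6$. Hence

$$\log(p/g)\text{ has oscillation at most }b\text{ on }\mathcal E.\tag{4}$$

Let $z^*$ minimize $f$, and let $H^*=\nabla^2f(z^*)$. Our Lyapunov function is

$$V(q)=\Delta(q)+\tfrac12\log\frac{\det H}{\det H^*}+b=f(m)+\tfrac12\operatorname{tr}H\Sigma-\tfrac12\log\det\Sigma+\text{const}.$$

**Lemma 2.** *We have $\Delta/2\le V\le2\Delta+2b$, and applying the cap does not increase $V$. Either $D/2\le\Delta\le2D$, or both $D$ and $\Delta$ exceed $R$.*

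*Proof.* Put $\omega=L\mu^{-3/2}\le bR^{-3/2}$ and $F=f(m)-\min f\ge\mu|m-z^*|^2/2$. The first claim follows from

$$\tfrac12|\log\det H-\log\det H^*|\le\frac{dL}{2\mu}|m-z^*|\le\frac F2+\frac{d^2\omega^2}4\le\frac F2+b.$$

In an eigenbasis of $\Sigma$, an eigenvalue $\nu$ contributes $(H_{jj}\nu-\log\nu)/2$ to $V$. This is increasing for $\nu\ge1/\mu$, which proves the claim about the cap.

Let $\varrho=|H^{-1/2}\nabla f(m)|$, so that $D-\varrho^2/2=\Delta-F\ge0$. For $e^\top He=1$ and $0\le t\le t_0:=3/(2\omega)$, Taylor's theorem gives

$$t^2/4\le f(m+te)-f(m)-t\nabla f(m)\cdot e\le3t^2/4.$$

The upper bound gives $F\ge\min(\varrho^2/3,3t_0^2/4)$. If $4\varrho\le t_0$, the lower bound and convexity place the minimizer within $t\le4\varrho$. Then $\varrho^2/3\le F\le\varrho^2$, which gives the first alternative. Otherwise $D$ and $\Delta$ are both at least $t_0^2/48>R$. ∎

**Lemma 3.** *Suppose $\Sigma\preceq s^2I$ and $D\le A$. Then:*

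(a) *$\mathbb E_\pi[r_q\mathbf 1\{r_q>R\}]\le e^{-cR}$ for $\pi\in\{p,g\}$.*

(b) *$|\log(p/g)|\le b+2e^{-cR}$ on $\{r_q\le R\}$.*

(c) *$D_{\rm KL}(p\|q)\le C(D+b+e^{-cR})$.*

*Proof.* Use the coordinates $\xi=\Sigma^{-1/2}(z-m)$. By Lemma 1, the quadratic Taylor polynomial of $f-f(m)$ has Hessian between $cI$ and $CI$, and gradient of norm at most $C$ at zero. It is within $b$ of $f-f(m)$ on $\mathcal E$.

Both functions are therefore at most $Cd$ on $[-\frac12,\frac12]^d$, and at least $cR$ on the sphere $|\xi|^2=R-1$. They are convex and vanish at zero, so they exceed $c\sqrt R|\xi|$ outside the sphere. There, both normalized densities are at most $C^de^{-c\sqrt R|\xi|}$.

For $R/d$ large, this bound is at most $C^de^{-cR/3}e^{-\|\xi\|_1}$ outside the sphere. Integrating proves (a), after decreasing $c$. Part (b) follows from (a) and (4).

On $\{r_q>R\}$, the density bound gives $\log(p/q)\le Cr_q$, and Lemma 1(c) gives $|\log(g/q)|\le Cr_q$. So (a) and (b) yield

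$$D_{\rm KL}(p\|q)\le D_{\rm KL}(g\|q)+C(b+e^{-cR})\big(1+\mathbb E_g|\log(g/q)|\big).$$

Finally $\mathbb E_g|\log(g/q)|\le D_{\rm KL}(g\|q)+2$, and Lemma 1(a) gives (c). ∎

### A.2 IMH with a Fixed Proposal

Consider IMH with a proposal law $q$ and a positive, $q$-integrable weight $w$. Define the priorities $X_l=w(Y_l)/U_l$ and $X^*=\max_{l\le j}X_l$. Let $\pi_x$ be the probability measure proportional to $w\mathbf 1\{w\le x\}\,q$.

**Lemma 4.** *Condition on $X_1,\dots,X_j$. If $w(z_0)>X^*$, then $z_j=z_0$. Otherwise $z_j\sim\pi_{X^*}$.*

*Proof.* The pair $(Y_l,X_l)$ has law $q(dy)\,w(y)x^{-2}\mathbf 1\{w(y)\le x\}\,dx$. Given the priorities, the proposals are therefore independent with $Y_l\sim\pi_{X_l}$. Step $l$ accepts exactly when the current weight is at most $X_l$, which proves the first claim.

If $w(z_0)\le X^*$, every state has weight at most $X^*$. The step of largest priority then accepts, producing the law $\pi_{X^*}$. A later step of priority $x\le X^*$ resamples the mass in $\{w\le x\}$ from its own conditional law, so it preserves $\pi_{X^*}$. ∎

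**Lemma 5.** *Let $q,g$ be Gaussians with $D\ge D_*\ge1$, and let $w=e^{u+\tilde h}$ with $0\le\tilde h\le b$. Define $\alpha$ by $\log(1/\alpha)=2D_*e^{2D_*+1}+2$. From every initial state and for every $y$,*

$$\mathbb P(u(z_j)\le y)\le2e^{y+b-D_*}+e^{-\alpha j}.$$

*Proof.* Put $S=\{w\le X^*\}$ and $Z=\int_Sw\,dq\le X^*$. We claim that

$$\mathbb P(u(z_j)\le y\mid X_1,\dots,X_j)\le e^{y+b}/Z.$$

If $w(z_0)\le X^*$, this follows from Lemma 4. Otherwise $z_j=z_0$, and $u(z_0)\le y$ forces $e^{y+b}\ge w(z_0)>Z$.

Since $X^*\ge\max_lw(Y_l)$, we have $q(S^c)\le\alpha$ except with probability $e^{-\alpha j}$. It remains to show that $q(S^c)\le\alpha$ implies $Z\ge e^{D_*}/2$.

Choose $t\in(0,1]$ with $\log\mathbb E_qe^{tu}=D_*$. This is possible because the value at $t=1$ is $D$. The Gaussian $q'=qe^{tu-D_*}$ has $D_{\rm KL}(q\|q')=D_*$. Data processing and Lemma 1(a) give

$$q'(S^c)\log(1/\alpha)\le D_{\rm KL}(q'\|q)+\log2\le D_*e^{2D_*+1}+1.$$

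So $q'(S)\ge1/2$. By Jensen's inequality,

$$Z\ge\int_Se^u\,dq\ge\Big(\int_Se^{tu}\,dq\Big)^{1/t}\ge(e^{D_*}/2)^{1/t}\ge e^{D_*}/2.\qquad∎$$

### A.3 Proof of Theorem 1

Let $\bar q$ denote $q$ conditioned on $\{r_q\le R\}$. We analyze the *truncated process*, in which every draw from $q_t$ is replaced by a draw from $\bar q_t$. The acceptance rule is unchanged. Since $q(r_q>R)\le e^{-R/8}$, the two processes can be coupled to agree except with probability $3NTe^{-R/8}\le\delta/4$.

**Lemma 6.** *In the truncated process, $r_{q_t}(z_t^{(i)})\le R$ for all $t,i$. Suppose the cap is not applied between times $t$ and $t+j$, and $j\gamma R\le1/2$. Then*

$$\tfrac12\lambda_t\preceq\lambda_{t+j}\preceq2\lambda_t,\qquad\Big|\log\frac{q_{t+j}}{q_t}\Big|\le6j\gamma R\,r_{q_t},\qquad D_{\rm KL}(q_{t+j}\|q_t)\le5(j\gamma R)^2.$$

*Proof.* Let $z=z_{t+1}^{(i)}$. By induction and truncation, $r:=r_{q_t}(z)\le R$. Since $\lambda_{t+1}\succeq(1-\gamma)\lambda_t+\frac\gamma Nv(z)v(z)^\top$, the Sherman-Morrison formula gives

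$$r_{q_{t+1}}(z)\le\frac r{1-\gamma+\gamma r/N}\le R.$$

The last step uses monotonicity in $r$ and $R\ge N$. Redrawn states satisfy the bound by truncation.

Each update satisfies $(1-\gamma)\lambda_t\preceq\lambda_{t+1}\preceq(1+\gamma R)\lambda_t$, which gives the matrix inequalities. Unrolling the recursion shows that $E=\lambda_t^{-1/2}\lambda_{t+j}\lambda_t^{-1/2}-I$ has nuclear norm at most $j\gamma(2R+d+1)\le3j\gamma R$. The remaining bounds follow from

$$\log q=-\tfrac12r_q-\tfrac12\log\det\lambda+\text{const},\qquad D_{\rm KL}(q_{t+j}\|q_t)=\tfrac12\big(\operatorname{tr}E-\log\det(I+E)\big)\le\tfrac12\|E\|_F^2.\quad∎$$

**Choice of Constants** Set

$$c_1=10^{-4},\quad\sigma_*=14(\bar b+1)/c_1,\quad y=12(\sigma_*+\bar b+2),\quad D_*=y+\bar b+4.$$

With $\alpha$ from Lemma 5, let $k=2\lceil3/\alpha\rceil$ and $C_1=112D_*/c_1$. Write $\theta=k\gamma$ and $\beta=b+\varepsilon$. By (3), we can make $k\theta R^2/\varepsilon$ and $kRe^{-R/16}/\varepsilon$ as small as we wish.

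**Step 1: One block.** Condition on the past at the start of a block of $k$ iterations, and restart the time index. Let $q=q_0$, with the associated $g,D,u,\sigma,\mathcal E$. Within the block, $q_k$ denotes the iterate before the cap. By Lemma 6, all states and proposals of the block lie in $\mathcal E$.

Since $u$ is quadratic and $\mathbb E_qu=0$,

$$\mathbb E_{q_j}u=\sum_{l=1}^j\gamma(1-\gamma)^{j-l}\,\frac1N\sum_iu(z_l^{(i)}),\qquad|\mathbb E_{q_j}u|\le2\theta R\sigma.\tag{5}$$

The coefficients $\gamma(1-\gamma)^{j-l}$ lie in $[\gamma/2,\gamma]$.

The mean moves by at most $\theta\sqrt{2R\|\Sigma\|}$, and $\Sigma_j\preceq2\Sigma$. The increments of $V$ and of $D_{\rm KL}(\cdot\|g)$ therefore differ by at most

$$\tfrac L6|m_j-m|^3+\tfrac L2|m_j-m|\operatorname{tr}\Sigma_j\le\theta b.$$

Apply (2) with $g$ in place of $p$, and use $D_{\rm KL}(q_j\|q)\le5\theta^2R^2\le\theta\varepsilon$. This gives

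$$V(q_j)-V(q)\le-\mathbb E_{q_j}u+\theta\beta\qquad(j\le k).\tag{6}$$

Let $\mathcal I=-\mathbb E_{q_k}u+\theta\beta$. By Lemma 2, it bounds the increment of $V$ over the block, including the cap.

**Step 2: The gain from rejections.** Fix one chain. By Lemma 6 and Pinsker's inequality, the conditional law of each proposal $Y_j$ has density at most $2q$, and is within $e^{-R/8}+2\theta R$ of $q$ in total variation. By (5) and Lemma 1(c),

$$|\mathbb Eu(Y_j)|\le C\sigma R(\theta+e^{-R/16})\le10^{-5}\varepsilon\sigma.$$

By (4) and Lemma 6, $\log(p/q_j)-u$ has oscillation at most $b+24\theta R^2\le\beta$ on $\mathcal E$. Put $x=u(z_{j-1})-u(Y_j)$. Rejection forces $x>-\beta$, and has probability at least $(1-e^{-(x-\beta)})_+$. Hence

$$u(z_j)\ge u(Y_j)-\beta,\qquad\mathbb Eu(z_j)\ge\mathbb Eu(Y_j)+\mathbb EG(x-\beta)-\beta.\tag{7}$$

For $j\ge2$, combine these inequalities and use the Lipschitz bound on $G$:

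$$\mathbb Eu(z_j)\ge\mathbb EG\big(u(Y_{j-1})-u(Y_j)\big)-5\beta-10^{-5}\varepsilon\sigma.$$

By Lemma 1(e) and the total variation bound, the expectation on the right is at least $G(\sigma)/700\ge\min(\sigma,\sigma^2)/1400$. Sum in (5), using (7) for $j=1$ and $\sigma\le1+\min(\sigma,\sigma^2)$. We obtain

$$\mathbb E\mathcal I\le-\theta\big(c_1\min(\sigma,\sigma^2)-7\beta\big).\tag{8}$$

**Step 3: Negative drift.** We claim that

$$D\ge C_1\beta\quad\Longrightarrow\quad\mathbb E\mathcal I\le-c\theta\min(1,D).\tag{9}$$

Lemma 1(b) gives $\min(\sigma,\sigma^2)\ge\min(1/8,D)$. If $\min(\sigma,\sigma^2)\ge14\beta/c_1$, then (9) follows from (8).

Otherwise $\sigma\le\sigma_*$ and $\min(1/8,D)<14\beta/c_1$. Since $D\ge C_1\beta$, this forces $\beta>c_1/112$, and so $D\ge D_*$.

By (4), there is a weight $w=e^{u+\tilde h}$, with $0\le\tilde h\le b$, that is proportional to $p/q$ on $\mathcal E$. Run IMH with this weight and the fixed proposal $q$, from the same initial state. Couple its proposals maximally to those of our chain, and share the uniforms. The function $\min(1,e^x)$ is 1-Lipschitz, so the chains separate during the block with probability at most

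$$k\big(e^{-R/8}+2\theta R+24\theta R^2\big)\le1/8.$$

Lemma 5 now gives $\mathbb P(u(z_j)\le y)\le2e^{-4}+e^{-3}+1/8\le1/4$ for $j>k/2$. By (7), the negative part of every $u(z_j)$ has expectation at most $2\sigma+\beta$. Hence

$$\mathbb E\mathcal I\le-\theta(3y/16-2\sigma_*-2\beta)\le-\theta,$$

which proves (9).

Put $a_0=8C_1\beta$. By Lemma 2, $V\ge a_0$ implies $D\ge\min(V/8,R)$. Therefore

$$V\ge a_0\quad\Longrightarrow\quad\mathbb E\mathcal I\le-c\theta\min(1,V).\tag{10}$$

**Step 4: Hitting.** Let $V_n$ be the value of $V$ after $n$ blocks. The function $\Phi(V)=V+\log(1+V/\varepsilon)$ is nonnegative, increasing and concave. It satisfies $\Phi'(V)\min(1,V)\ge1/2$ for $V\ge\varepsilon$.

By (10), $\Phi(V_n)$ has drift at most $-c\theta$ until $V_n\le a_0$. The expected number of blocks before this happens is at most

$$\frac{\Phi(V_0)}{c\theta}\le\frac{C(\Delta(q_0)+\log(2/\varepsilon))}{\theta}.$$

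There are $\gamma T/\theta$ blocks. By Markov's inequality, the level $a_0$ is reached except with probability $\delta/4$.

**Step 5: Confinement.** Fix a level $a\ge a_0$ that is bounded by a constant. We show that once $V_n\le a$, all later values up to time $T$ are at most $3a$, except with probability $\delta/4$.

When $V_n\le3a$, Lemmas 1 and 2 give $\sigma\le C\sqrt a$. So $|\mathcal I|\le C\theta R\sqrt a\le a$ by (5). When also $V_n>a$, (10) gives $\mathbb E\mathcal I\le-c\theta a$. Hoeffding's lemma then yields $\mathbb Ee^{\rho\mathcal I}\le1$ for $\rho=c/(\theta R^2)$, with $c$ small enough.

To exceed $3a$, the process must enter $(a,2a]$ and then accumulate increments $\mathcal I$ summing to at least $a$, over consecutive blocks that start in $(a,3a]$. Apply the supermartingale maximal inequality and take a union bound over entry times. The probability is at most $Te^{-\rho a}$, which is at most $\delta/4$ by (3).

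Taking $a=a_0$ gives $V(q_T)\le3a_0$. Lemmas 2 and 3(c) then give $\Delta(q_T)+D_{\rm KL}(p\|q_T)\le C\beta$. The total failure probability, including truncation, is at most $3\delta/4$. ∎

### A.4 Proof of Theorem 2

Call a quantity *negligible* if it is at most $R^C\gamma^c$. Conditions (3) hold with $(\varepsilon,\delta)=(1/2,\gamma)$. We may therefore use the truncated process at negligible cost. We may also assume $e^{-cR}\le\gamma$.

**Confinement** Put $a=\max(a_0,V_0)\le C$, and let $\tau$ be the first end of a block at which $V>3a$. Step 5 gives $\mathbb P(\tau\le T)\le\gamma$.

For $t\le\tau$, (5) and (6) give $V(q_t)\le4a$ before any cap. Lemmas 1 and 2 then give $D\le C$ and $\Sigma_t\preceq(C/\mu)I\preceq s^2I$. So the cap is never applied up to time $\tau$. By Lemma 3(c) and (1), $D_{\rm KL}(q^*\|q_t)\le C$, and hence $c\lambda^*\preceq\lambda_t\preceq C\lambda^*$.

All events below are intersected with the event that the times involved are at most $\tau$.

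**Weights** Let $w_t=p/q_t$, with $p$ normalized. Use Lemma 3(b), and Lemma 1 with $q$ and $g$ interchanged. They give a constant $\kappa\in(0,1)$ such that

$$\mathbb E_{\bar q_t}w_t^{1+\kappa}\le C\,\mathbb E_g(g/q_t)^\kappa\le C.\tag{11}$$

Also $\mathbb E_{\bar q_t}w_t\ge1/2$ by Lemma 3(a). Together these imply $\mathbb E_{\bar q_t}\min(1,w_t)\ge c$. Consequently

$$\mathbb E_{\bar q_t}\min(1,w_t/x)\ge c/\max(1,x)\qquad(x>0).\tag{12}$$

**The chains are rarely stuck.** Fix a chain and let $J=\lfloor1/(100\gamma R^2)\rfloor$. By Lemma 6, the weight of a point changes by at most a factor of 2 in the $J$ steps after it is drawn. By (12), a point drawn with weight $w$ survives a further $\ell\le J$ steps with probability at most

$$\Big(1-\frac c{\max(1,w)}\Big)^\ell\le\min\Big(1,\;C\frac{\max(1,w)^{1+\kappa}}{\ell^{1+\kappa}}\Big).$$

By (11), the probability that any point of this chain survives $J$ steps is at most $CTJ^{-1-\kappa}$. This is negligible.

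Put $W=\gamma^{-1/8}$. Summing over the age $\ell$ of the current state gives

$$\mathbb P(w_t(z_t)>W)\le CTJ^{-1-\kappa}+C\sum_{\ell\ge0}\max(W,\ell)^{-1-\kappa},$$

which is negligible too.

**Decorrelation** Let $j=\lceil W^2\rceil$. From time $t$, couple the chain as in Step 3 to IMH with the fixed proposal $\bar q_t$ and weight $w_t$. They separate within $j$ steps with probability at most $Cj(e^{-R/8}+j\gamma R^2)$, which is negligible.

By (12), the fixed-proposal chain has $\mathbb P(X^*<W)\le e^{-cW}$. If $X^*\ge W\ge w_t(z_t)$, Lemma 4 gives it the law $p(\cdot\mid r_{q_t}\le R,\ w_t\le X^*)$. By (11) and Lemma 3(a), this law is within $CW^{-\kappa}+e^{-cR}$ of $p$.

Let $\mathcal F_t$ be the history at time $t$. We have shown that

$$\mathbb E\,\big\|{\rm Law}(z_{t+j}\mid\mathcal F_t)-p\big\|_{\rm TV}\text{ is negligible, uniformly in }t\le T-j.\tag{13}$$

Taking $t=T-j$ proves the sampling claim.

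**Averaging** Define

$$\Xi(z)=(\lambda^*)^{-1/2}v(z)v(z)^\top(\lambda^*)^{-1/2}-I,\qquad\Xi_t=\frac{\mathbf 1\{t\le\tau\}}N\sum_i\Xi(z_t^{(i)}).$$

Then $\mathbb E_p\Xi=0$ and $\|\Xi_t\|_F\le CR$. By (13) and Lemma 3(a), $\mathbb E\|\mathbb E[\Xi_{t+j}\mid\mathcal F_t]\|_F$ is negligible.

Let $E_t=(\lambda^*)^{-1/2}\lambda_t(\lambda^*)^{-1/2}-I$. On $\{\tau>T\}$,

$$E_T=(1-\gamma)^TE_0+\sum_{t=1}^T\gamma(1-\gamma)^{T-t}\,\Xi_t.$$

The first term has norm at most $C\gamma\sqrt d$. Expand the expected squared norm of the sum. Pairs of times less than $j$ apart contribute at most $Cj\gamma R^2$. For each other pair, condition on the history $j$ steps before the later time. The total contribution is negligible.

For $C_0'$ large, Markov's inequality gives $\|E_T\|_F^2\le\varepsilon/4$ with probability at least $1-\varepsilon$, including all exceptional events. On this event $D_{\rm KL}(q^*\|q_T)\le\|E_T\|_F^2$. Equation (1) completes the proof. ∎

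### A.5 Proof of Theorem 3

No truncation is used here. By affine equivariance, take $g=\mathcal N(0,I)$. We track

$$D_t=D_{\rm KL}(q_t\|g)=\Delta(q_t),\qquad P_t=r_{q_t}(0)=1+|a|^2,\quad\text{where }a=\Sigma_t^{-1/2}m_t.$$

We show that $D_t$ contracts while $P_t$ is moderate, and that $P_t$ is nearly a supermartingale while $D_t$ is large.

**Initial Values** Since $|\log(p/g)|\le B$, we have $D_{\rm KL}(g\|q_0)\le B+e^B(D_{\rm KL}(p\|q_0)+1)$. So $K_0:=1+d+D_{\rm KL}(g\|q_0)$ is at most a small constant times $\delta K$. Lemma 1 and the formulas in its proof give

$$P_0\le2K_0,\qquad\log\det\Sigma_0^{-1}\le2K_0,\qquad D_0\le e^{3K_0}.$$

As $\Sigma_{t+1}\succeq(1-\gamma)\Sigma_t$, we have $\log\det\Sigma_t^{-1}\le K^3$ for all $t\le T$.

Let $\tau$ be the first time that $P_t>K$ or $D_t\le K^{12}$. We have $|m_t|^2\le\sigma|a|$ and $\operatorname{tr}(\Sigma_t-I)\le\sigma\sqrt{2d}$. For $t<\tau$, it follows that $D_t\le\sigma\sqrt K+K^3/2$, and so

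$$\sigma\ge\frac{D_t}{2\sqrt K}\ge\frac{K^{11.5}}2.\tag{14}$$

**Drift of $D_t$** Condition on $q_t$. Each new state $z$ results from one transition, started at $Y_1\sim q_t$ with an independent proposal $Y_2\sim q_t$. Write $\lambda_{t+1}=\lambda_t^{1/2}(I+\gamma E)\lambda_t^{1/2}$. Then $E\succeq-I$ and $\mathbb E\|E\|_F^2\le Cd^2$.

The acceptance rule gives $u(z)\ge\max(u(Y_1),u(Y_2))-B+\log U$. By Lemma 1(e) and (2),

$$\mathbb ED_{t+1}\le D_t-\gamma(\sigma/648-B-2).\tag{15}$$

For $t<\tau$, (14) bounds the right side by $(1-c\gamma/\sqrt K)D_t$.

**Drift of $P_t$** Let $\xi=\Sigma_t^{-1/2}(z-m_t)$ and $\phi(z)=(1-a\cdot\xi)^2-P_t$. Under $q_t$, the function $\phi$ has mean zero and variance at most $2P_t^2$. From $(I+\gamma E)^{-1}\preceq I-\gamma E+2\gamma^2E^2$, we get

$$\mathbb EP_{t+1}\le P_t-\gamma\,\mathbb E\phi(z)+C\gamma^2d^2P_t.\tag{16}$$

Put $S(x)=\operatorname{sign}(x)(1-e^{-|x|})$. Symmetrizing in $Y_1,Y_2$ gives

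$$\mathbb E\phi(z)=\tfrac12\,\mathbb E\big[(\phi(Y_2)-\phi(Y_1))\,S(X+\eta)\big].$$

Here $X+\eta$ is the log acceptance ratio, split as

$$X=\tfrac12(|Y_1|^2-|Y_2|^2),\qquad\eta=h(Y_2)-h(Y_1)+\tfrac12(|\xi_2|^2-|\xi_1|^2).$$

For $t<\tau$, we have $\|\eta\|_2\le B+\sqrt d\le\sqrt K$ and $\|X\|_2\ge\sqrt2\sigma-\sqrt d\ge\sigma$. Take $x=K^{2.7}$. By anticoncentration, Chebyshev's inequality and (14),

$$\mathbb E\big(S(X+\eta)-\operatorname{sign}X\big)^2\le4\mathbb P(|X|\le2x)+4\mathbb P(|\eta|>x)+e^{-2x}\le CK^{-4.4}.$$

So replacing $S(X+\eta)$ by $\operatorname{sign}X$ changes $\mathbb E\phi(z)$ by at most $CK^{-2.2}P_t$.

We claim that the expression with $\operatorname{sign}X$ is nonnegative. Put $Q=(\xi_2-\xi_1)/2$ and $\zeta=a+(\xi_1+\xi_2)/2$. These are independent, with laws $\mathcal N(0,I/2)$ and $\mathcal N(a,I/2)$. Moreover

$$X=-2Q\cdot\Sigma_t\zeta,\qquad\phi(Y_2)-\phi(Y_1)=-4(1+|a|^2-a\cdot\zeta)(a\cdot Q).$$

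After integrating out $Q$, the expression is a positive multiple of

$$\mathbb E\Big[(1+|a|^2-a\cdot\zeta)\,\frac{a\cdot\Sigma_t\zeta}{|\Sigma_t\zeta|}\Big].$$

Substitute $1/|\Sigma_t\zeta|=\pi^{-1/2}\int_0^\infty x^{-1/2}e^{-x|\Sigma_t\zeta|^2}\,dx$. Fubini's theorem applies because the ratio above is bounded by $|a|$.

Diagonalize $\Sigma_t=\operatorname{diag}\nu$. Under the Gaussian tilt $e^{-x|\Sigma_t\zeta|^2}$, the coordinates $\zeta_j$ are independent with laws $\mathcal N(\rho_ja_j,\rho_j/2)$, where $\rho_j=(1+x\nu_j^2)^{-1}\le1$. The tilted expectation of $(1+|a|^2-a\cdot\zeta)(a\cdot\Sigma_t\zeta)$ equals

$$\Big(\frac12+\sum_j(1-\rho_j)a_j^2\Big)\sum_j\nu_j\rho_ja_j^2\ \ge\ 0.$$

This proves the claim. For $t<\tau$, (16) now gives

$$\mathbb EP_{t+1}\le\big(1+C\gamma K^{-2.2}+C\gamma^2d^2\big)P_t\le(1+1/T)P_t.$$

**Conclusion** The supermartingale maximal inequality gives $\mathbb P(\tau\le T,\ P_\tau>K)\le eP_0/K\le\delta/3$. The contraction of $D_t$ gives $\mathbb P(\tau>T)\le D_0e^{-cK^{3/2}}\le\delta/3$.

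In the remaining case, $\tau\le T$ and $D_\tau\le K^{12}$. Inequality (15) holds at all times, so

$$\mathbb E[D_T\mid\mathcal F_\tau]\le K^{12}+(B+2)K^2\le2K^{12}.$$

Thus $D_T>K^{13}$ has conditional probability at most $2/K\le\delta/3$. ∎

### A.6 Proof of Proposition 2

Only $L>0$ needs an argument. The proofs above use $\nabla^2f\succeq\mu I$ only on the segment from the current mean to $z^*$. This bound holds on the convex set $\mathcal S'$ of points within distance $\mu/L$ of $\mathcal S$.

A block moves the mean by at most $\theta\sqrt{2R}\,s\le s$, and $Ls\le\mu bR^{-3/2}\le\mu$. So a block that starts in $\mathcal S$ stays in $\mathcal S'$. By Lemma 2, it ends in $\mathcal S$ if its final value of $V$ is at most $\Gamma/2$. All estimates therefore hold for the process stopped when $V_n>\Gamma/2$.

Until it reaches $a_0$, this stopped process is a nonnegative supermartingale by (10). It exceeds $\Gamma/2$ first with probability at most $2V_0/\Gamma\le\delta/4$, which fits the unused part of the failure probability in Theorem 1.

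After reaching $a_0$, and throughout the proof of Theorem 2, Step 5 keeps $V_n\le3a\le\Gamma/2$ outside the exceptional event already counted. ∎
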